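# A Short Proof of the Optimality Hierarchy in Group-Sparse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the theorem of Beck and Hallak that partial coordinate-wise optimality implies $L$-stationarity in smooth problems with a group-sparsity penalty and constraint. We show that the coordinate-wise comparisons supply a scalar multiplier for the sparsity constraint, and that this multiplier certifies stationarity. No convex analysis is used, so the theorem extends from convex block sets to arbitrary closed ones. The same multiplier also gives Beck and Hallak's characterization of the group-sparse proximal mapping.

## 1 Introduction

Group sparsity models decisions in which variables are switched on and off in prescribed blocks. It arises in regression [9] and in compressed sensing [5]. The resulting problems are nonconvex, so algorithms for them are commonly compared through the necessary optimality conditions that their outputs satisfy.

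For ordinary sparsity, Beck and Eldar [1, Theorem 2.4] used a two-coordinate descent lemma to show that coordinate-wise minima are $L$-stationary. Extensions to symmetric sets appear in [2, 3]. Yuan, Shen and Zheng [8, Proposition 1] obtain a related implication by passing to the quadratic upper model of the objective. They have no groups or block sets, and they assume optimality over every coordinate or every pair of coordinates.

The group setting is due to Beck and Hallak [4]. Their main hierarchy result [4, Theorem 4.16] states that a point which is optimal on its own support, and passes at most three further comparisons, is $L$-stationary. Theirs is the only proof of this general statement known to us. It first characterizes the entire proximal mapping [4, Lemma 3.1, Theorem 3.2, Corollary 4.3] and applies the first-order theory of minimization over convex sets [4, Lemma 4.6]. It then verifies the characterization through three inner-product computations and four cases for the size of the support.

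The proof given here needs neither the characterization nor the first-order theory. A single inequality, (4.3), treats the active blocks and all changes of the support, and a one-line multiplier bound, (3.3), finishes the argument. The hypotheses also become weaker: the block sets need not be convex, and two of the three comparisons suffice. The other principal result of [4], the prox characterization, follows from the same lemmas and is proved in full as well.

Several ingredients are borrowed. The scores $\omega$ and the trial vectors for changing the support come from [4], and ranking coordinates by such scores appears earlier in Lu and Zhang [6, Section 3]. The use of the descent lemma follows [1, 4, 8]. Lemma 3.2 is an elementary case of complementary slackness, and also of the local optimality criterion of discrete convex analysis (see [7]). Our contribution is the shorter route and the resulting removal of convexity.

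**Paper layout.** Section 1.1 states the problem, and Section 2 proves the descent inequality. Section 3 contains two lemmas on the proximal objective, followed by the prox characterization. Section 4 proves the main theorem.

**Notation.** Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and $[m]=\{1,\dots,m\}$. For a nonempty closed set $D$, we write $d_D(\mathbf v)$ for the distance from $\mathbf v$ to $D$ and $P_D(\mathbf v)$ for the nonempty set of nearest points. The proximal mapping of a function $h$ is the set-valued map
$$\operatorname{prox}_h(\mathbf y)=\operatorname*{argmin}_{\mathbf u}\left\{h(\mathbf u)+\tfrac12\|\mathbf u-\mathbf y\|^2\right\}.$$
For weights $w_1,\dots,w_m$ and $S\subseteq[m]$, put $w(S)=\sum_{k\in S}w_k$. The family $S_s(w)$ consists of the $s$-element sets $T\subseteq[m]$ such that $w_k\ge w_\ell$ whenever $k\in T$ and $\ell\notin T$.

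### 1.1 Problem Formulation

Fix a partition of the $n$ coordinates into groups $G_1,\dots,G_m$. The block of $\mathbf u\in\mathbb R^n$ indexed by $G_k$ is denoted by $\mathbf u_k$, and $I_1(\mathbf u)=\{k:\mathbf u_k\ne\mathbf 0\}$ is the group support. The problem is
$$\min\left\{F(\mathbf u)\equiv f(\mathbf u)+\lambda|I_1(\mathbf u)|\ :\ \mathbf u\in\prod_{k=1}^m\big(D_k\cup\{\mathbf 0\}\big),\ \ |I_1(\mathbf u)|\le s\right\}.\tag{P}$$

**Standing assumptions and notation.**

- $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $\lambda\ge0$ and $s\in[m]$.
- Each $D_k\subseteq\mathbb R^{|G_k|}$ is nonempty and closed.
- $h(\mathbf u)=\lambda|I_1(\mathbf u)|$ if $\mathbf u$ is feasible for (P), and $h(\mathbf u)=\infty$ otherwise.
- For $S\subseteq[m]$, $X(S)=\{\mathbf u:\mathbf u_k\in D_k\text{ for }k\in S,\ \mathbf u_k=\mathbf 0\text{ for }k\notin S\}$.

Every feasible $\mathbf u$ lies in $X(I_1(\mathbf u))$. Conversely, if $|S|\le s$, then every $\mathbf u\in X(S)$ is feasible and satisfies $I_1(\mathbf u)\subseteq S$. This inclusion may be strict, because $D_k$ may contain $\mathbf 0$.

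## 2 Mathematical Preliminaries

We write $f\in C^{1,1}_{L_f}$ when $\nabla f$ is Lipschitz with constant $L_f$. The *group Lipschitz constant* $L_f^G$ is then any constant such that
$$\big\|[\nabla f(\mathbf x+\mathbf d)-\nabla f(\mathbf x)]_K\big\|\le L_f^G\|\mathbf d\|\quad\text{whenever } I_1(\mathbf d)\subseteq K\subseteq[m],\ |K|\le2,\tag{2.1}$$
where $[\cdot]_K$ retains the blocks in $K$. Both $L_f$ and the constant defined in [4, (2.6)] have this property.

**Lemma 2.1 (group descent; cf. [1, 4]).** *Let $f\in C^{1,1}_{L_f}$ and $L\ge L_f^G$. If $\mathbf z$ and $\mathbf x$ differ in at most two blocks, then*
$$f(\mathbf z)-f(\mathbf x)\le\langle\nabla f(\mathbf x),\mathbf z-\mathbf x\rangle+\tfrac L2\|\mathbf z-\mathbf x\|^2.$$

*Proof.* With $\mathbf d=\mathbf z-\mathbf x$, (2.1) gives
$$f(\mathbf z)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf d\rangle=\int_0^1\langle\nabla f(\mathbf x+t\mathbf d)-\nabla f(\mathbf x),\mathbf d\rangle\,dt\le\tfrac L2\|\mathbf d\|^2.\qquad\square$$

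## 3 The Group-Sparse Proximal Mapping

Fix $\mathbf y\in\mathbb R^n$ and $L>0$. The *score* of group $k$ is $\omega(\mathbf y)_k=\|\mathbf y_k\|^2-d_{D_k}^2(\mathbf y_k)$. Define
$$q(\mathbf u)=\tfrac L2\big(\|\mathbf u-\mathbf y\|^2-\|\mathbf y\|^2\big),\qquad w_k=\tfrac L2\,\omega(\mathbf y)_k-\lambda.\tag{3.1}$$
Then $\operatorname{prox}_{h/L}(\mathbf y)$ is the set of minimizers of $q+h$, and the weights $w_k$ are ordered exactly as the scores are.

**Lemma 3.1 (value of a support).** *If $\mathbf u\in X(S)$, then $q(\mathbf u)+\lambda|S|\ge-w(S)$. Equality holds if and only if $\mathbf u_k\in P_{D_k}(\mathbf y_k)$ for all $k\in S$.*

*Proof.* The left side minus the right side is $\frac L2\sum_{k\in S}\big(\|\mathbf u_k-\mathbf y_k\|^2-d_{D_k}^2(\mathbf y_k)\big)$, and each term is nonnegative. $\square$

We next show how to recognize a support of maximum weight. Given $I\subseteq[m]$ with $|I|\le s$, choose any $i\in\operatorname{argmin}_{k\in I}w_k$ and $j\in\operatorname{argmax}_{k\notin I}w_k$. The *test sets* of $I$ are
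$$J^-=I\setminus\{i\},\qquad J^+=\begin{cases}I\cup\{j\},&|I|<s,\\ (I\cup\{j\})\setminus\{i\},&|I|=s.\end{cases}$$
We omit $i$ and $J^-$ when $I=\emptyset$, and we omit $j$ and $J^+$ when $I=[m]$.

**Lemma 3.2 (multiplier).** *The following are equivalent.*

*(i) $w(S)\le w(I)$ for every $S\subseteq[m]$ with $|S|\le s$.*

*(ii) $w(J)\le w(I)$ for each test set $J$.*

*(iii) There is $\tau\ge0$ such that*
$$w_k\ge\tau\ \ (k\in I),\qquad w_k\le\tau\ \ (k\notin I),\qquad \tau|I|=\tau s.\tag{3.2}$$

*Proof.* (i) $\Rightarrow$ (ii). Test sets have at most $s$ elements.

(ii) $\Rightarrow$ (iii). Take $\tau=0$ if $|I|<s$, and $\tau=w_i$ if $|I|=s$. The inequality for $J^-$ reads $w_i\ge0$, so $w_i\ge\tau\ge0$. The inequality for $J^+$ reads $w_j\le\tau$. The choice of $i$ and $j$ now gives (3.2). If $i$ or $j$ is omitted, the corresponding condition in (3.2) is vacuous.

(iii) $\Rightarrow$ (i). For $|S|\le s$,
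$$w(S)\le\tau s+\sum_{k\in S}(w_k-\tau)\le\tau s+\sum_{k\in I}(w_k-\tau)=w(I).\qquad\square\tag{3.3}$$

The two lemmas yield [4, Theorem 3.2]. This result is not used in Section 4.

**Theorem 3.3 (prox characterization).** *Let $\mathbf u,\mathbf y\in\mathbb R^n$ and $I=I_1(\mathbf u)$. Then $\mathbf u\in\operatorname{prox}_h(\mathbf y)$ if and only if*

*(a) $\mathbf u_k\in P_{D_k}(\mathbf y_k)$ for all $k\in I$, and*

*(b) some $T\in S_s(\omega(\mathbf y))$ satisfies*
$$T\cap\{k:\omega(\mathbf y)_k>2\lambda\}\subseteq I\subseteq T\cap\{k:\omega(\mathbf y)_k\ge2\lambda\}.$$

*Proof.* Each side of the equivalence forces $\mathbf u$ to be feasible, so assume that it is. Take $L=1$, and let $S^*$ maximize $w(S)$ subject to $|S|\le s$. By Lemma 3.1,
$$q(\mathbf u)+h(\mathbf u)\ge-w(I)\ge-w(S^*).$$
The bound $-w(S^*)$ is attained: a vector $\mathbf z\in X(S^*)$ whose blocks in $S^*$ are nearest points satisfies $q(\mathbf z)+h(\mathbf z)\le q(\mathbf z)+\lambda|S^*|=-w(S^*)$. Hence $\mathbf u\in\operatorname{prox}_h(\mathbf y)$ exactly when both displayed inequalities are equalities. By Lemmas 3.1 and 3.2, this means that (a) holds and that some $\tau\ge0$ satisfies (3.2).

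Condition (b) says that $I$ lies in some $T\in S_s(w)$, with $w\ge0$ on $I$ and $w\le0$ on $T\setminus I$. Given such a $T$, the number $\tau=\max\{0,\min_{k\in T}w_k\}$ satisfies (3.2). Conversely, given $\tau$, the set $I$ carries $|I|$ largest weights, all nonnegative, so it extends to some $T\in S_s(w)$. If $T\ne I$, then $\tau=0$, and so $w\le0$ on $T\setminus I$. $\square$

## 4 Necessary Optimality Conditions

The definitions in this section are those of [4], stated here for closed sets $D_k$.

### 4.1 $L$-stationarity

For $L>0$, put $T_L(\mathbf x)=\mathbf x-\frac1L\nabla f(\mathbf x)$.

**Definition 4.1 ($L$-stationarity).** A point $\mathbf x$ is **$L$-stationary** for (P) if $\mathbf x\in\operatorname{prox}_{h/L}(T_L(\mathbf x))$.

Equivalently, $\mathbf x$ minimizes $q+h$, where $q$ is given by (3.1) with $\mathbf y=T_L(\mathbf x)$. For this $\mathbf y$, expanding the square gives
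$$q(\mathbf z)-q(\mathbf x)=\langle\nabla f(\mathbf x),\mathbf z-\mathbf x\rangle+\tfrac L2\|\mathbf z-\mathbf x\|^2,\tag{4.1}$$
which is the bound in Lemma 2.1.

### 4.2 Coordinate-based conditions

**Definition 4.2 (partial coordinate-wise optimality).** Let $L>0$, let $\mathbf x$ be feasible, and put $I=I_1(\mathbf x)$. Select
$$i\in\operatorname*{argmin}_{k\in I}\omega(T_L(\mathbf x))_k,\qquad j\in\operatorname*{argmax}_{k\notin I}\omega(T_L(\mathbf x))_k$$
whenever the respective index set is nonempty. The point $\mathbf x$ is **$L$-partial coordinate-wise optimal ($L$-PCWO)** if it minimizes $f$ over $X(I)$, and if $F(\mathbf x)\le F(\mathbf x^J)$ for a selected minimizer $\mathbf x^J$ of $f$ over $X(J)$, for each of the following sets:

- $J=I\setminus\{i\}$, when $I\ne\emptyset$;
- $J=I\cup\{j\}$, when $|I|<s$;
- $J=(I\cup\{j\})\setminus\{i\}$, when $I\ne\emptyset$ and $s<m$.

Ties in these selections may be broken by any rule. The main result is [4, Theorem 4.16], without its assumption that the sets $D_k$ are convex.

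**Theorem 4.3 ($L$-PCWO $\Rightarrow$ $L$-stationarity).** *Let $f\in C^{1,1}_{L_f}$, and let $L>0$ satisfy $L\ge L_f^G$. Then every $L$-PCWO point $\mathbf x$ of (P) is $L$-stationary.*

*Proof.* Put $I=I_1(\mathbf x)$ and $\mathbf y=T_L(\mathbf x)$, and define $q$ and $w$ by (3.1). Form the test sets of $I$ with the indices $i,j$ of Definition 4.2. They are among the sets listed there.

Let $J$ be a test set or $I$ itself, with $\mathbf x^I=\mathbf x$. Since $\mathbf x^J$ minimizes $f$ over $X(J)$ and $I_1(\mathbf x^J)\subseteq J$, the inequality $F(\mathbf x)\le F(\mathbf x^J)$ gives
$$f(\mathbf x)+\lambda|I|\le f(\mathbf z)+\lambda|J|\qquad\text{for all }\mathbf z\in X(J).\tag{4.2}$$
If $\mathbf z\in X(J)$ differs from $\mathbf x$ in at most two blocks, then $f(\mathbf z)-f(\mathbf x)\le q(\mathbf z)-q(\mathbf x)$ by Lemma 2.1 and (4.1). For every such $\mathbf z$, therefore,
$$q(\mathbf x)+\lambda|I|\le q(\mathbf z)+\lambda|J|.\tag{4.3}$$

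First take $J=I$, and let one block $\mathbf z_k$, $k\in I$, range over $D_k$ while the other blocks agree with $\mathbf x$. Then (4.3) says that $\mathbf x_k\in P_{D_k}(\mathbf y_k)$. This holds for all $k\in I$, so by Lemma 3.1 the left side of (4.3) equals $-w(I)$.

Next let $J$ be a test set. Choose $\mathbf z\in X(J)$ that agrees with $\mathbf x$ on $J\cap I$, with $\mathbf z_j\in P_{D_j}(\mathbf y_j)$ if $j\in J$. Only blocks $i$ and $j$ can differ from those of $\mathbf x$, so (4.3) applies. Its right side equals $-w(J)$ by Lemma 3.1. Hence $w(J)\le w(I)$.

By Lemma 3.2, $I$ has maximum weight among sets of size at most $s$. Lemma 3.1 now gives, for every feasible $\mathbf u$,
$$q(\mathbf u)+h(\mathbf u)\ge-w(I_1(\mathbf u))\ge-w(I)=q(\mathbf x)+h(\mathbf x).$$
Thus $\mathbf x$ minimizes $q+h$. $\square$

**Remark 4.4.** The proof uses the exchange $(I\cup\{j\})\setminus\{i\}$ only when $|I|=s$, so at most two comparisons are needed at any point. Because the sets $D_k$ need only be closed, the theorem also covers the double-sparsity model $D_k=\{\mathbf v:\|\mathbf v\|_0\le s_k\}$ of [4, Example 1.3], which the convexity assumption of [4, Section 4.2] excludes in general.

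The same argument recovers [4, Theorem 4.2], with $L_f^G$ in place of $L_f$.

**Corollary 4.5 (optimality $\Rightarrow$ $L$-stationarity).** *For $f$ and $L$ as in Theorem 4.3, every optimal solution $\mathbf x$ of (P) is $L$-stationary.*

*Proof.* If $|J|\le s$ and $\mathbf z\in X(J)$, then $F(\mathbf x)\le F(\mathbf z)\le f(\mathbf z)+\lambda|J|$. This gives (4.2), which is all that the preceding proof requires of the feasible point $\mathbf x$. $\square$

## References

[1] A. Beck and Y. C. Eldar. Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization*, 23(3):1480–1509, 2013. Numbering follows arXiv:1203.4580.

[2] A. Beck and N. Hallak. On the minimization over sparse symmetric sets: Projections, optimality conditions, and algorithms. *Mathematics of Operations Research*, 41(1):196–223, 2016.

[3] A. Beck and N. Hallak. Proximal mapping for symmetric penalty and sparsity. *SIAM Journal on Optimization*, 28(1):496–527, 2018.

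[4] A. Beck and N. Hallak. Optimization problems involving group sparsity terms. *Mathematical Programming*, 178(1–2):39–67, 2019. Numbering and the description of the proof follow the preprint of May 18, 2017.

[5] Y. C. Eldar and M. Mishali. Robust recovery of signals from a structured union of subspaces. *IEEE Transactions on Information Theory*, 55(11):5302–5316, 2009.

[6] Z. Lu and Y. Zhang. Sparse approximation via penalty decomposition methods. *SIAM Journal on Optimization*, 23(4):2448–2478, 2013. Numbering follows arXiv:1205.2334.

[7] K. Murota and A. Shioura. M-convex function on generalized polymatroid. *Mathematics of Operations Research*, 24(1):95–105, 1999.

[8] G. Yuan, L. Shen, and W.-S. Zheng. A block decomposition algorithm for sparse optimization. In *Proceedings of the 26th ACM SIGKDD Conference on Knowledge Discovery and Data Mining*, 2020. arXiv:1905.11031.

[9] M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society: Series B*, 68(1):49–67, 2006.
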